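# What Is a Reward Model Worth in Off-Policy Risk Assessment?

Claude

*Autonomous unpublished manuscript*

## Abstract

An accurate reward model lets the doubly robust estimator recover a policy's expected reward at rate $n^{-1/2}$, however large the importance weights are. We determine how much of this benefit extends to Lipschitz risk functionals. When only the second moment of the weighted residual is bounded, the minimax error is of order $n^{-1/2}$ for coherent risks, $n^{-1/3}(\log n)^{-2/3}$ for the hardest single distortion risk, and $n^{-1/3}$ for all distortion risks at once. For general Lipschitz risks it does not tend to zero. These are special cases of upper and lower bounds that match up to universal constants for every sample size, model error and maximum weight. The isotonic projection of the doubly robust CDF estimator attains all three simultaneous rates without tuning, whereas the running-maximum correction of earlier work can fail even for the mean. For individual distortion risks, no method that estimates a CDF and then plugs it in is minimax optimal.

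## 1 Introduction

A hospital or an online platform that is considering a new policy usually has to judge it from data logged under an old one. If the two policies disagree often, the importance weights are large and reweighting the logs gives noisy answers. The usual remedy is a reward model. The doubly robust (DR) estimator [6] reweights only the model's residuals, so its error for the expected reward depends on the weighted residuals rather than on the weights themselves.

Decision makers also care about the tails and spread of the reward. Huang, Leqi, Lipton and Azizzadenesheli [8] address this with *off-policy risk assessment* (OPRA). They estimate the reward CDF once and evaluate on it any risk that is Lipschitz in the sup norm, which gives one guarantee for all such risks. They also introduce a DR estimator of the CDF, but their bound for it does not improve with the quality of the model. They ask for a bound that does, and they ask how the estimate is best turned into a valid CDF.

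In this paper, we answer both questions when model error is measured in units of reward, as it is for the mean. The answer depends on the risk in a way that its Lipschitz constant does not reveal. The table shows two cases of our main result (Theorem 6.1). Here $w$ is the importance weight, $R$ is the reward and $\bar r$ is the model's prediction.

| Minimax error for | $\mathbb E[w^2(R-\bar r)^2]\le1$ | $w\le W$, $\ \mathbb E[w^2(R-\bar r)^2]\le Wh^2$, large $n$ |
|---|---|---|
| all coherent risks | $n^{-1/2}$ | $(1+h\sqrt W)/\sqrt n$ |
| the hardest distortion risk | $n^{-1/3}(\log n)^{-2/3}$ | $\big(1+\sqrt{Wh/\log(e/h)}\big)/\sqrt n$ |
| all distortion risks | $n^{-1/3}$ | $(1+\sqrt{Wh})/\sqrt n$ |
| the hardest Lipschitz risk | $1$ | $\sqrt{W/n}$ |

Every risk in the table is 2-Lipschitz. Coherent risks gain as much from the model as the mean does. Distortion risks gain roughly the square root of that, and general Lipschitz risks gain nothing.

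We draw three further conclusions. First, replacing the running maximum in OPRA by isotonic projection gives optimal simultaneous guarantees for all three classes (Section 5). Second, simultaneity has a price, and every plug-in method is suboptimal for some individual distortion risk (Theorem 6.2). Third, smoothness of the distortion restores the root-$n$ rate, and the threshold is $3/2$ derivatives (Theorem 6.3).

## 2 Related Work

Off-policy risk estimation through the CDF was proposed in [3, 8]. The sequel [9] proves a minimax lower bound of order $\sqrt{\mathbb E[w^2]/n}$ for the CDF, and shows that the DR estimator with an exact model attains the pointwise Cramér–Rao bound. Wan, Li and Wu [19] give data-dependent bounds for the running-maximum DR estimator. The model enters their bound only through contexts that have no overlap. For the expected reward, the value of a model is studied in [15, 20]. Prediction-powered inference [1] uses a closely related correction and has been extended to quantile-based risks [4]. We know of no earlier minimax rates for nonlinear risks in terms of the weighted model error.

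Westling, van der Laan and Carone [21] study isotonic correction of monotone function estimators, including DR estimators of a CDF. They show that it does not increase sup-norm error on a grid, and give conditions under which it is asymptotically negligible. We use Marshall's lemma [14] and the min-max formula of isotonic regression [16] to show that the choice of correction can change the rate.

Our analysis of a single distortion follows the method of moment matching and polynomial approximation for nonsmooth functionals [2, 10, 13]. The hard instances embed a version of the problem of learning a population of binomial parameters [17, 18]. The new steps are this embedding and the matching upper bound. That bound has to handle residuals and weights at all scales, with unknown and unequal variances along the reward axis.

## 3 Problem Setting

We observe $n$ independent records $(X_i,A_i,R_i)$. The context $X$ has an unknown law, the action $A\sim\beta(\cdot|X)$ lies in a finite set, and the reward $R\in[0,1]$ has unknown conditional CDF $G(\cdot;X,A)$. The target policy $\pi$ is absolutely continuous with respect to $\beta$, and $F$ is the CDF of its reward. Both policies are known, as is a fixed model $\bar r(x,a)\in[0,1]$. We abbreviate $w=\pi(A|X)/\beta(A|X)$ and $\bar r=\bar r(X,A)$. Expectations are taken under $\beta$.

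Let $\mathcal P(\sigma,W)$ be the set of all such instances with
$$\mathbb E\big[w^2(R-\bar r)^2\big]\le\sigma^2,\qquad w\le W .$$
We allow $1\le W\le\infty$ and assume $0<\sigma^2\le\min\{W,n\}$. The first constraint is vacuous once $\sigma^2=W$. Put $N=n/\sigma^2\geq 1$.

For a class $\mathcal R$ of risk functionals we consider three minimax errors:
$$\mathfrak M_{\rm one}(\mathcal R)=\sup_{\rho\in\mathcal R}\ \inf_{\hat\rho}\ \sup_{\mathcal P(\sigma,W)}\mathbb E|\hat\rho-\rho(F)|,$$
$$\mathfrak M_{\rm plug}(\mathcal R)=\inf_{\hat F}\ \sup_{\rho\in\mathcal R}\ \sup_{\mathcal P(\sigma,W)}\mathbb E|\rho(\hat F)-\rho(F)|,$$
$$\mathfrak M_{\rm all}(\mathcal R)=\inf_{(\hat\rho)_{\rho\in\mathcal R}}\ \sup_{\mathcal P(\sigma,W)}\mathbb E\sup_{\rho\in\mathcal R}|\hat\rho-\rho(F)|.$$
Here $\hat F$ ranges over estimators that return a CDF on $[0,1]$. Estimators may be randomized and may depend on $\beta,\pi,\bar r,\sigma,W$. The first quantity is at most each of the other two. Constants $C$, and those implied by $\lesssim$ and $\asymp$, are universal unless stated otherwise.

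**Remark 3.1 (Models of the Conditional CDF).** The model in [8] is a conditional CDF $\bar G$. If $\bar r$ is its mean, then
$$\mathbb E[w^2(R-\bar r)^2]\le\mathbb E\big[w^2\,\mathrm{Var}(R|X,A)\big]+\mathbb E\big[w^2\|G-\bar G\|_{1}^2\big].$$
Equality holds in the hard instances for Section 6, with $\bar G$ the point mass at $\bar r$. The results of that section are therefore unchanged if $\sigma^2$ bounds the right-hand side instead.

## 4 Three Classes of Lipschitz Risk Functionals

Following [8], a law-invariant risk $\rho$ is *$L$-Lipschitz* if $|\rho(F)-\rho(F')|\le L\|F-F'\|_\infty$ for all CDFs on $[0,1]$. We fix $L=2$, since the mean is the only 1-Lipschitz distortion risk.

**Lipschitz risks.** $\mathcal R_{\rm Lip}$ is the class of all 2-Lipschitz risks.

**Distortion risks.** Let $\mathcal G$ be the set of nondecreasing 2-Lipschitz functions on $[0,1]$ with $g(0)=0$ and $g(1)=1$. The class $\mathcal R_{\rm dist}$ consists of the risks
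$$\rho_g(F)=\int_0^1g(1-F(t))\,dt,\qquad g\in\mathcal G .$$

**Coherent risks.** $\mathcal R_{\rm coh}$ consists of the 2-Lipschitz risks that are monotone, subadditive, translation equivariant and positively homogeneous on the bounded random variables of a standard atomless probability space.

Each class contains the mean. The last two are controlled by norms weaker than the sup norm. Write
$$\|f\|_1=\int_0^1|f|,\qquad\|f\|_{\rm int}=\sup_{u<v}\Big|\int_u^vf\Big| .$$

**Lemma 4.1.** If $g\in\mathcal G$, then $|\rho_g(F)-\rho_g(F')|\le2\|F-F'\|_1$. If $\rho$ is coherent and $L$-Lipschitz, then $|\rho(F)-\rho(F')|\le L\|F-F'\|_{\rm int}$.

All proofs are in the appendices.

## 5 Off-Policy CDF Estimation

### 5.1 The Running Maximum

With the model $\bar r$, the DR estimator of [8] is
$$\hat F_{\rm DR}(t)=\bar F_n(t)+\frac1n\sum_{i=1}^nw_i\big(\mathbf 1\{R_i\le t\}-\mathbf 1\{\bar r_i\le t\}\big),$$
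where
$$\bar F_n(t)=\frac1n\sum_{i=1}^n\sum_a\pi(a|X_i)\mathbf 1\{\bar r(X_i,a)\le t\}.$$
It need not be monotone. The correction used in [8, 19] is $\hat F_{\text{M-DR}}(t)=\max_{t'\le t}\hat F_{\rm DR}(t')$, clipped to $[0,1]$.

A record with a large weight and a tiny residual puts a tall, thin spike in $\hat F_{\rm DR}$. The running maximum turns that spike into a plateau.

**Proposition 5.1.** For every $\sigma>0$, there is an instance in $\mathcal P(\sigma,W)$ on which the mean of $\hat F_{\text{M-DR}}$ has expected error at least $\frac16\min\{1,W/n\}$.

### 5.2 Isotonic Projection

Let $\hat H(t)=\int_0^t\hat F_{\rm DR}$ for $t\in\mathbb R$, and let $\tilde H$ be its greatest convex minorant on $\mathbb R$. The *isotonic DR estimator* $\tilde F$ is the right derivative of $\tilde H$. It uses neither $\sigma$ nor $W$.

**Theorem 5.1.** The estimator $\tilde F$ is a CDF on $[0,1]$. On every instance in $\mathcal P(\sigma,\infty)$,
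$$\mathbb E\|\tilde F-F\|_{\rm int}\le\frac{8\sigma+4}{\sqrt n},\qquad\mathbb E\|\tilde F-F\|_\infty\le12\sqrt{\frac{\mathbb E[w^2]}n},$$
$$\mathbb E\|\tilde F-F\|_1\lesssim\min\Bigg\{\Big(\frac{\sigma^2}n\Big)^{1/3},\ \Big(\frac{\sigma\sqrt{\mathbb E[w^2]}}n\Big)^{1/2}\Bigg\}+\frac1{\sqrt n}.$$

By Lemma 4.1, the first bound gives all Lipschitz coherent risks, simultaneously, the guarantee that the DR estimator has for the mean. It requires no assumption on the size of the weights.

## 6 Limits of Off-Policy Risk Assessment

Define
$$K_1=\min\Big\{\frac{\sqrt W}\sigma,\Big(\frac N{\log(eN)}\Big)^{1/3}\Big\},\qquad K_2=\min\Big\{\frac{\sqrt W}\sigma,N^{1/3}\Big\}.$$
Then $1\le K_1\le K_2$. Up to rounding, these are the numbers of contexts in our hard instances.

**Theorem 6.1 (Minimax Rates).** For all $n,\sigma,W$ as in Section 3:

(a) All three minimax errors of $\mathcal R_{\rm coh}$ are of order $(\sigma+1)/\sqrt n$.

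(b) For distortion risks,
$$\mathfrak M_{\rm one}(\mathcal R_{\rm dist})\asymp\sqrt{\frac{K_1}{N\log(eK_1)}}+\frac1{\sqrt n},\qquad\mathfrak M_{\rm all}(\mathcal R_{\rm dist})\asymp\sqrt{\frac{K_2}N}+\frac1{\sqrt n}.$$

(c) All three minimax errors of $\mathcal R_{\rm Lip}$ are of order $\min\{1,\sqrt{W/n}\}$.

For each class, plugging in $\tilde F$ attains the order of $\mathfrak M_{\rm all}$.

To see where the cube root comes from, take $\sigma=1$ and a model that locates each reward within one of $k$ bins. The weights can then be as large as $k^2$, which leaves $n/k^3$ useful records per bin. For the mean, the errors in different bins average out. A distortion that bends inside every bin prevents this averaging. When $k\approx n^{1/3}$, the data barely improve on the model's own error of $1/k$.

The gap in (b) could be due only to the supremum inside the expectation. The next result shows that a gap remains for plug-in methods even when each risk is scored separately.

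**Theorem 6.2 (Every Plug-in Method Is Suboptimal).**
$$\mathfrak M_{\rm plug}(\mathcal R_{\rm dist})\gtrsim\sqrt{K_1/N}+1/\sqrt n .$$

Thus, whenever the first term of $\mathfrak M_{\rm one}(\mathcal R_{\rm dist})$ dominates, OPRA loses a factor of order at least $\sqrt{\log(eK_1)}$, whichever CDF estimator it is given.

The hardest distortion in Theorem 6.1 depends on $n$. The exponent $1/3$ does not rely on this, and polynomial losses persist for moderately smooth distortions. For $1<s\le2$, let $\mathcal R_s$ consist of the risks $\rho_g$ with $g\in\mathcal G$ differentiable and $|g'(x)-g'(y)|\le|x-y|^{s-1}$.

**Theorem 6.3 (Fixed and Smooth Distortions).** Let $\sigma=1$ and $W=\infty$. The following hold for all sufficiently large $n$.

(a) The continuously differentiable distortion
$$g^\star(x)=x+\sum_{i\ge0}\frac{\sin(\omega_ix)}{2(i+1)^2\omega_i},\qquad\omega_i=2^{i+1}\pi,$$
belongs to $\mathcal G$, and $\mathfrak M_{\rm one}(\{\rho_{g^\star}\})\gtrsim n^{-1/3}(\log n)^{-8/3}$.

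(b) With constants depending on $s$,
$$\begin{aligned}(n\log^2n)^{-s/3}&\lesssim\mathfrak M_{\rm one}(\mathcal R_s)\lesssim n^{-s/3}&&\text{if }s<3/2,\\ n^{-1/2}&\lesssim\mathfrak M_{\rm one}(\mathcal R_s)\lesssim n^{-1/2}\log n&&\text{if }s=3/2,\\ n^{-1/2}&\lesssim\mathfrak M_{\rm one}(\mathcal R_s)\lesssim n^{-1/2}&&\text{if }s>3/2.\end{aligned}$$

## 7 Discussion

Once a reward model is available, the sup-norm Lipschitz constant no longer determines how hard a risk is to assess. In practice, our results recommend isotonic projection in place of the running maximum. Several questions remain.

**The best plug-in rate.** Theorems 6.1 and 6.2 determine $\mathfrak M_{\rm plug}(\mathcal R_{\rm dist})$ when $K_1=\sqrt W/\sigma$. For $\sigma=1$ and $W=\infty$ they leave a gap of $(\log n)^{1/6}$.

**Adaptation and confidence.** Our optimal estimator for a single distortion uses $\sigma$ and $W$ and has large constants. We have also bounded only expected errors, and have not determined the dependence on a confidence level.

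**Other assumptions.** Our rates are uniform over $\mathcal P(\sigma,W)$. On a fixed instance with $\mathbb E[w^2]<\infty$, every Lipschitz risk is eventually estimated at rate $n^{-1/2}$. Part (c) of Theorem 6.1 uses reward distributions with atoms. It does not exclude sup-norm gains under smoothness assumptions, or from a model that predicts every event $\{R\le t\}$ well.

## A Proofs for Risk Functionals (Section 4)

**Proof of Lemma 4.1.** The first claim is immediate. For the second, we use Kusuoka's representation ([11, 12]; see [7, Section 4.5]). It states that every law-invariant coherent risk has the form
$$\rho(F)=\sup_{\nu\in\mathcal V}\int\mathrm{CVaR}_\alpha(F)\,\nu(d\alpha)$$
for a set $\mathcal V$ of probability measures on $(0,1]$. For CDFs on $[0,1]$,
$$\mathrm{CVaR}_\alpha(F)=\min_{t\in[0,1]}\Big\{t+\frac1\alpha\int_t^1(1-F)\Big\}.$$
Comparing a Bernoulli($p$) reward with the zero reward gives $\int\min\{p/\alpha,1\}\,\nu(d\alpha)\le Lp$ for each $\nu\in\mathcal V$. Divide by $p$ and let $p\downarrow0$ to get $\int\alpha^{-1}\nu(d\alpha)\le L$. The claim follows because $\mathrm{CVaR}_\alpha$ is $\alpha^{-1}$-Lipschitz for $\|\cdot\|_{\rm int}$. ∎

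## B Proofs for CDF Estimation (Section 5)

Let $J=[\min\{R,\bar r\},\max\{R,\bar r\})$, and let $Y(t)=w(\mathbf 1\{R\le t\}-\mathbf 1\{\bar r\le t\})$. Then $Y=\pm w\mathbf 1_J$ and $\mathbb E[w^2|J|^2]\le\sigma^2$. With $\bar F=\mathbb E\bar F_n$, we have $F=\bar F+\mathbb EY$ and
$$\hat F_{\rm DR}-F=Z_0+Z,\qquad Z_0=\bar F_n-\bar F,\qquad Z=\frac1n\sum_i(Y_i-\mathbb EY).$$

By a *design with weight $v\geq1$* we mean the following. There are two actions, $\pi$ always plays the first, and $\beta$ plays it with probability $1/v$ in every context. The second action has reward and prediction zero, so we specify these only for the first.

### B.1 Proof: The Running Maximum

**Proof of Proposition 5.1.** Use the design with weight $v=\min\{W,n\}$ and two contexts. The first has probability $p=v/(2n)$, reward $0$ and prediction $\sigma/\sqrt v$. The second has reward and prediction $1$. This instance lies in $\mathcal P(\sigma,W)$ and has mean reward $1-p$.

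With probability $1-(1-\frac1{2n})^n>\frac13$, some record has the first context and the first action. In that case $\hat F_{\rm DR}(0)\ge v/n$, so $\hat F_{\text{M-DR}}\ge v/n$ on $[0,1]$. The estimated mean is then at most $1-2p$, and the error is at least $p$. ∎

### B.2 Proof: Error Bounds for the Isotonic Estimator

**Proof of Theorem 5.1.**

*Validity.* Let $H(t)=\int_0^tF$. The function $\hat H-H$ is bounded. Since $H$ is convex,
$$H+\inf(\hat H-H)\le\tilde H\le H+\sup(\hat H-H).\tag{1}$$
This is Marshall's argument. It shows that $\tilde H-H$ is bounded, so $0\le\tilde F\le1$.

The minimum of $\hat H$ is attained at some $t_0\in[0,1]$, and the constant $\hat H(t_0)$ is a minorant. Hence the nondecreasing function $\tilde H$ is constant on $(-\infty,t_0]$, and $\tilde F=0$ on $(-\infty,0)$. The same argument applied to $\hat H(t)-t$ gives $\tilde F=1$ on $[1,\infty)$.

*Integrated error.* Define a measure by $\mu(I)=\mathbb E[w^2|J|\,|J\cap I|]$. Its total mass is at most $\sigma^2$. For an interval $I$, let $\xi(I)=\sup_{[u,v]\subset I}|\int_u^vZ|$. Apply Lemma B.1 to the summands of $\bar F_n$, and to the monotone functions $v\mapsto\int_{I\cap(-\infty,v]}Y_i$. This gives
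$$\big(\mathbb E\|Z_0\|_\infty^2\big)^{1/2}\le\frac4{\sqrt n},\qquad\big(\mathbb E\,\xi(I)^2\big)^{1/2}\le8\sqrt{\frac{\mu(I)}n}.\tag{2}$$
By (1), $\|\tilde F-F\|_{\rm int}\le\|Z_0+Z\|_{\rm int}\le\|Z_0\|_\infty+\xi([0,1])$. The first bound follows.

*A pointwise inequality.* For $t<v$ we have one half of the min-max formula:
$$\tilde F(t)\le\kappa:=\sup_{u\le t}\frac{\hat H(v)-\hat H(u)}{v-u}.$$
To check it, note that the line $\mathcal L$ of slope $\kappa$ through $(v,\hat H(v))$ lies below $\hat H$ on $(-\infty,t]$. If $\tilde F(t)>\kappa$, convexity gives $\tilde H(t)<\mathcal L(t)\le\hat H(t)$. A line of slope $\kappa$ passing slightly above $(t,\tilde H(t))$ then lies below $\mathcal L$ to the left of $t$, below $\hat H$ near $t$, and below $\tilde H$ further right. It is a minorant of $\hat H$, which contradicts the maximality of $\tilde H$.

Together with the symmetric lower bound, this gives, for every $h>0$,
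$$|\tilde F(t)-F(t)|\le F(t+h)-F(t-h)+\|Z_0\|_\infty+\sup_{I\ni t,\ |I|\ge h}\frac1{|I|}\Big|\int_IZ\Big|.\tag{3}$$

*Bounds involving $\mathbb E[w^2]$.* Let $h\downarrow0$ in (3). At continuity points of $F$ we get $|\tilde F-F|\le\|Z_0\|_\infty+Z^*$, where $Z^*$ is the uncentered Hardy–Littlewood maximal function of $Z$.

Lemma B.1, applied to the two indicators in $Y$, gives $\mathbb E\|Z\|_\infty\le8\sqrt{\mathbb E[w^2]/n}$. Since $\mathbb E[w^2]\ge1$ and both CDFs are right-continuous, the sup-norm bound follows. The $L^2$ maximal theorem and Cauchy–Schwarz give
$$\mathbb E\|Z^*\|_1\lesssim\Big(\mathbb E\int Z^2\Big)^{1/2}\le\Big(\frac{\mathbb E[w^2|J|]}n\Big)^{1/2}\le\Big(\frac{\sigma\sqrt{\mathbb E[w^2]}}n\Big)^{1/2}.$$
This proves the $L^1$ bound with the second term of the minimum.

*The cube-root bound.* Let $\mu^*(t)=\sup_{h>0}\mu([t-h,t+h])/h$, and define $f^*$ in the same way from the measure $dF$. The last term of (3) is at most
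$$\sum_{j\ge0}\frac{\xi([t-2^{j+1}h,\,t+2^{j+1}h])}{2^jh}.$$
By (2),
$$\big(\mathbb E|\tilde F(t)-F(t)|^2\big)^{1/2}\lesssim hf^*(t)+\sqrt{\frac{\mu^*(t)}{nh}}+\frac1{\sqrt n}.$$
The left side is also at most 1. Optimizing $h$ shows that it is $\lesssim b(t)+n^{-1/2}$, where $b=\min\{1,(f^*\mu^*/n)^{1/3}\}$.

The set $\{f^*\mu^*>x\}$ is contained in $\{f^*>\sqrt x/\sigma\}\cup\{\mu^*>\sigma\sqrt x\}$. By the weak-type maximal inequality, it has Lebesgue measure $\lesssim\sigma/\sqrt x$. Therefore $|\{b>y\}|\lesssim N^{-1/2}y^{-3/2}$, and for $1\le s\le2$,
$$\mathbb E\int_0^1|\tilde F-F|^s\lesssim\int_0^1y^{s-1}\min\{1,N^{-1/2}y^{-3/2}\}\,dy+n^{-s/2}.\tag{4}$$
For $s=1$ the integral is $\lesssim N^{-1/3}$. ∎

### Auxiliary Lemma

The following is a second-moment version of the sorting argument in [8].

**Lemma B.1.** Let $f_1,\dots,f_n$ be i.i.d. random functions on $\mathbb R$. Suppose each is bounded, right-continuous, monotone in either direction, and vanishes at $-\infty$. Then
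$$\mathbb E\Big\|\frac1n\sum_i(f_i-\mathbb Ef_i)\Big\|_\infty^2\le\frac{16\,\mathbb E\|f_1\|_\infty^2}n.$$

**Proof.** Write $f_i(t)=c_i\,\mathbb P(T_i\le t\mid f_i)$, where $|c_i|=\|f_i\|_\infty$ and the pairs $(f_i,T_i)$ are i.i.d. By Jensen's inequality we may replace $f_i(t)$ with $c_i\mathbf 1\{T_i\le t\}$. Symmetrization costs a factor 4 in the second moment. Now condition on the pairs $(c_i,T_i)$ and sort the $T_i$. The supremum is at most the largest absolute partial sum of a Rademacher series, so Doob's $L^2$ inequality costs another factor 4. ∎

## C Proofs for Risk Assessment (Section 6)

Since $\mathbb E[w^2]\le W$, Lemma 4.1 and Theorem 5.1 give every upper bound in Theorem 6.1 except the one for $\mathfrak M_{\rm one}(\mathcal R_{\rm dist})$. That bound is proved in Appendix C.4.

### C.1 Proof: Two-Point and Simultaneous Lower Bounds

We use one elementary fact repeatedly. Suppose a coin is tossed an independent random number of times with mean $m\ge1$, and let $\delta=1/(8\sqrt m)$. The laws of the data under biases $\frac12\pm\delta$ have Kullback–Leibler divergence at most $4m\delta^2/(\frac14-\delta^2)\le\frac4{15}$. Their total variation distance is thus below $\frac12$, and estimating the bias costs error $\gtrsim m^{-1/2}$.

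**The term $n^{-1/2}$.** Take $\pi=\beta$ and two contexts of unknown probability, with $R=\bar r=0$ in one and $R=\bar r=1$ in the other. Estimating the mean costs error $\gtrsim n^{-1/2}$. This applies to all three classes.

**Lipschitz risks.** Use one context and the design with weight $v=\min\{W,n\}$. Let $\bar r=0$, and let $R$ be $\sigma/\sqrt v$ times a Bernoulli($\theta$) variable. The 1-Lipschitz risk $1-F(0)$ equals $\theta$, and $m=n/v$. This proves the lower bound in (c).

**The main family.** Let $k\le\sqrt W/\sigma$ be a positive integer. Each remaining lower bound is of order at most $\sqrt{k/N}$, for the $k$ used to prove it. If $\sigma k<1$, this is below $n^{-1/2}$ and there is nothing to prove. So assume $\sigma k\ge1$.

Use the design with weight $v=\sigma^2k^2\in[1,W]$ and $k$ equally likely contexts. In context $j$, set
$$\bar r=\frac{j-1}k,\qquad R=\bar r+\frac1k\,\mathrm{Bernoulli}(\theta_j).$$
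For every $\theta\in[0,1]^k$ this instance lies in $\mathcal P(\sigma,W)$. With $c_j=(k-j+\frac12)/k$,
$$\rho_g(F)=\frac1k\sum_{j=1}^kg\Big(c_j+\frac{\theta_j-1/2}k\Big).\tag{5}$$
The law of the contexts and actions does not depend on $\theta$. Given them, we see $T_j$ tosses of coin $j$, where $T_j$ is binomial with mean $m=N/k^3$. Taking $k=1$ and $g(x)=x$ completes the lower bound in (a).

**All distortions at once.** Take $k=\lfloor K_2\rfloor$, so that $m\ge1$, and let $\delta=1/(8\sqrt m)$. Define the tents $\phi_c(x)=(\delta/k-|x-c|)_+$. For $u\in\{\pm1\}^k$, let $F_u$ correspond to $\theta_j=\frac12+\delta u_j$, and put
$$g_u(x)=x+\sum_j\phi_{c_j+\delta u_j/k}(x).$$
The tents have disjoint supports inside $(0,1)$, so $g_u\in\mathcal G$. By (5),
$$\rho_{g_u}(F_u)-\rho_{g_{u'}}(F_u)=\frac\delta{k^2}\,\#\{j:u_j\ne u'_j\}.$$
Given estimates of all the risks, let $\hat u$ maximize the estimate of $\rho_{g_{u'}}$ over $u'$. At $u'=\hat u$, the left side is at most twice the largest estimation error. Under the uniform prior on $u$, the coin bound shows that each coordinate of $\hat u$ is wrong with probability at least $\frac14$. Hence $\mathfrak M_{\rm all}(\mathcal R_{\rm dist})\ge\delta/(8k)\asymp\sqrt{K_2/N}$. ∎

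### C.2 Proof: Lower Bound for Plug-in Methods

**Proof of Theorem 6.2.** Use the main family with $k=\lfloor K_1\rfloor$, so that $m\ge\log(ek)$. Define $\delta$ and the tents as above. Draw the $\theta_j$ independently from $\{\frac12-\delta,\frac12,\frac12+\delta\}$ with probabilities $\frac14,\frac12,\frac14$, and let $B=\{j:\theta_j=\frac12\}$.

Suppose the plug-in estimates from $\hat F$ have expected error at most $\varepsilon$ for every $g\in\mathcal G$ and every instance. Put
$$a_j=\int_0^1\phi_{c_j}(1-\hat F(t))\,dt\ge0,\qquad\text{so that}\qquad\sum_ja_j\le\delta/k.$$
For each fixed $\theta$, apply the guarantee to the distortions $x$, $x+\sum_{j\in B}\phi_{c_j}(x)$ and $x+\sum_{j\notin B}\phi_{c_j}(x)$. Subtracting, using (5), and averaging over $\theta$ gives
$$\mathbb E\sum_{j\in B}a_j\ge\frac\delta{2k}-2\varepsilon,\qquad\mathbb E\sum_{j\notin B}a_j\le2\varepsilon.$$

Let $p_-,p_0,p_+$ be the likelihoods of the tosses of coin $j$ under its three possible biases. If $T_j\le8m$, the posterior odds of $j\in B$ are
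$$\frac{2p_0}{p_-+p_+}\le\frac{p_0}{\sqrt{p_-p_+}}=(1-4\delta^2)^{-T_j/2}\le\frac43.$$
Also, $\mathbb P(\max_jT_j>8m)\le ke^{(e-9)m}\le e^{-6}$. Conditioning on the data and on the estimator's randomness yields
$$\frac\delta{2k}-2\varepsilon\le\frac43\cdot2\varepsilon+e^{-6}\frac\delta k.$$
Thus $\varepsilon\ge\delta/(10k)\asymp\sqrt{K_1/N}$. ∎

### C.3 Proof: Lower Bound for a Single Distortion

Use the main family with $k=\lfloor K_1\rfloor$. Now set
$$\ell=\log(ek),\qquad\delta=\tfrac12\sqrt{\ell/m}\le\tfrac12,\qquad D=\lceil9\ell\rceil,\qquad I_j=[c_j-\delta/k,\ c_j+\delta/k].$$

**Lemma C.1.** Suppose that on every $I_j$, the function $g\in\mathcal G$ is at uniform distance at least $\eta$ from all polynomials of degree at most $D$. If $\eta\ge16\delta k^{-3/2}$, then $\mathfrak M_{\rm one}(\{\rho_g\})\ge\eta/5$.

**Proof.** Write $\theta_j=\frac12+\delta u_j$ with $u_j\in[-1,1]$. By the Hahn–Banach and Riesz theorems, there is a signed measure on $[-1,1]$ of total variation norm 1 that annihilates polynomials of degree at most $D$ and integrates $g(c_j+\delta u/k)$ to at least $\eta$. Doubling its positive and negative parts gives two priors for $u_j$. Their first $D$ moments agree, and their means of $g(c_j+\delta u_j/k)$ differ by at least $2\eta$. Take products over $j$.

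By (5), the two prior means of $\rho_g(F)$ differ by at least $2\eta$. Each prior variance is at most $4\delta^2/k^3\le\eta^2/64$. So under either prior, $\rho_g(F)$ is within $\eta/2$ of its mean with probability at least $15/16$.

Encode the tosses of coin $j$ as $y\in\{\pm1\}^{T_j}$. Their density with respect to the uniform law is $\prod_i(1+2\delta u_jy_i)$. Expand it in the orthonormal monomials in $y$. The terms of degree at most $D$ agree under the two priors, and the higher moments of $u_j$ differ by at most 2. Hence the two mixtures are within total variation distance
$$\Big(\sum_{i>D}\binom{T_j}i(2\delta)^{2i}\Big)^{1/2}.$$
Since $\mathbb E\binom{T_j}i\le m^i/i!$, the two laws of the whole dataset are within total variation distance
$$k\Big(\sum_{i>D}\frac{\ell^i}{i!}\Big)^{1/2}\le k\,e^{(e\ell-D)/2}\le ke^{-3\ell}<0.05.$$

Threshold any estimator at the midpoint of the two prior means. The resulting test errs with average probability at least $0.475$. The estimator therefore has Bayes error at least $(0.475-\frac1{16})\eta/2\ge\eta/5$. ∎

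To apply the lemma, let $\nabla_hf(x)=(f(x+h)-f(x))/2$. The operator $\nabla_h^{D+1}$ annihilates polynomials of degree at most $D$, and its coefficients have absolute sum 1. Whenever $[x,x+(D+1)h]\subset I_j$, the distance in Lemma C.1 is therefore at least $|\nabla_h^{D+1}g(x)|$.

Let $i_0$ be the least integer for which $h=2^{-i_0-1}$ satisfies $(D+2)h\le2\delta/k$. Then $i_0\geq1$, and
$$\omega:=\omega_{i_0}=\frac\pi h\asymp\frac{k\ell}\delta\asymp\sqrt{\frac{N\ell}k}.$$
In each $I_j$, choose $x_j$ within $h$ of the left endpoint with $|\sin(\omega x_j)|=1$. Since $\nabla_h\sin(\omega x)=-\sin(\omega x)$, the distortion
$$g(x)=x+\frac{\sin(\omega x)}\omega\in\mathcal G$$
satisfies the distance condition with $\eta=1/\omega$.

The condition $\eta\ge16\delta k^{-3/2}$ holds once $k$ exceeds a universal constant. In that case $\mathfrak M_{\rm one}(\mathcal R_{\rm dist})\gtrsim\sqrt{k/(N\ell)}$. For smaller $k$, the same bound follows from the lower bound for the mean. ∎

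### C.4 Proof: Upper Bound for a Single Distortion

Fix $g\in\mathcal G$ and extend it by constants outside $[0,1]$. In this subsection, write
$$K=K_1,\qquad\ell=\log(eK),\qquad m=\frac N{K^3},\qquad\varepsilon=\sqrt{\frac K{N\ell}}=\frac1{K\sqrt{m\ell}}.$$
We construct an estimator with expected error $\lesssim\varepsilon+n^{-1/2}$.

If $\sigma^2K_2\le1$, then $\rho_g(\tilde F)$ already has error $\lesssim n^{-1/2}$. Otherwise $n=\sigma^2N>N/K_2\ge K_2^2$. We may therefore assume $K\le\sqrt n$, and also $n\ge4$. The final estimate is clipped to $[0,1]$, so events of probability $O(n^{-1/2})$ can be ignored.

For integers $a,b$, define residual and weight scales
$$e_a=2^a/K,\qquad v_b=2^b\sigma^2K^2.$$
Let $\Lambda=\lceil2\log_2\ell\rceil$, so that $\ell^2\le2^\Lambda\le2\ell^2$. There are two cases.

- **Case I:** $K=\sqrt W/\sigma$. Then $w\le v_0$.
- **Case II:** $K<\sqrt W/\sigma$. Then $m=\log(eN)=1+3\log K+\log m$. Hence $m\le6\ell$ and $\varepsilon\ge1/(3K\ell)$.

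**Step 1: Sorting the records.** For $-\Lambda<a,b\le\Lambda$ and $\tau=\pm1$, say that a record has *class* $c=(a,b,\tau)$ if
$$e_{a-1}<|J|\le e_a,\qquad v_{b-1}<w\le v_b,\qquad\mathrm{sign}(R-\bar r)=\tau.$$
In Case I we omit the empty classes with $b>0$. There are at most $8\Lambda^2$ classes. Put $x_c(t)=\mathbb E[w\mathbf 1\{\text{class }c,\ t\in J\}]$. Then
$$1-F=S_0+\sum_c\tau x_c,\qquad S_0=1-\bar F-\mathbb E[Y\mathbf 1\{\text{no class}\}].$$
The constraints $\mathbb Ew=1$ and $\mathbb E[w^2|J|^2]\le\sigma^2$ give $\mathbb E[w\mathbf 1\{\text{class }c\}]\le\min\{1,8\cdot2^{-2a-b}\}$. Since $v_be_a/n=2^{a+b}\ell\varepsilon^2$,
$$\frac{v_b}n\int_0^1x_c\le8\ell\varepsilon^2\min\{2^{a+b},2^{-a}\}.\tag{6}$$

**Step 2: Records with no class.** In Case II, discard records with $|J|\le e_{-\Lambda}$ or $w>v_\Lambda$. By Cauchy–Schwarz and Markov's inequality, their contribution to $S_0$ has $L^1$ norm at most
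$$e_{-\Lambda}+\sigma\sqrt{\mathbb P(w>v_\Lambda)}\le e_{-\Lambda}+\frac{\sigma}{\sqrt{v_\Lambda}}\le\frac2{K\ell}\lesssim\varepsilon.$$

Every remaining record with no class has $|J|>e_\Lambda$, or $w\le v_{-\Lambda}$, or, in Case I only, $|J|\le e_{-\Lambda}$. The contributions of these three events to $\mathbb E[w^2|J|]$ are at most $\sigma^2/e_\Lambda$, $\sigma\sqrt{v_{-\Lambda}}$ and $v_0e_{-\Lambda}$ respectively. Each is at most $\sigma^2K/\ell=n\varepsilon^2$.

Let $n_1=\lfloor n/2\rfloor$. Define $\hat S_0=1-\bar F_{n_1}-n_1^{-1}\sum Y_i$, where the sum runs over those of the first $n_1$ records that have no class and were not discarded. The last term has integrated variance $\lesssim\varepsilon^2$. Together with (2), this gives
$$\mathbb E\|\hat S_0-S_0\|_1\lesssim\varepsilon+n^{-1/2}.\tag{7}$$

**Step 3: Ranges for the unknown functions.** For each $a$, divide $\mathbb R$ into bins $[ie_a,(i+1)e_a)$. Let $I_a(t)$ be the union of the bin containing $t$ and its two neighbors. If a record of class $c$ has $t\in J$, then $\bar r\in I_a(t)$. So $x_c(t)$ is at most the $\bar F$-mass of $I_a(t)$.

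Let $\hat p_a(t)$ be $e_a$ plus twice the $\bar F_{n_1}$-mass of $I_a(t)$. Deterministically, $\int_0^1\hat p_a\le7e_a$. By the multiplicative Chernoff bound, the $\bar F$-mass of a given $I_a(t)$ exceeds $\hat p_a(t)$ with probability at most $\exp(-n_1e_a/8)$.

We have $e_a\ge1/(\ell^2K)$ and $K\le\sqrt n$. A union bound over at most $2\Lambda(\ell^2K+1)$ intervals shows that, outside an event of probability $O(n^{-1/2})$,
$$x_c(t)\le\hat p_a(t)\qquad\text{for all }c\text{ and all }t\in[0,1].\tag{8}$$
From now on we condition on the first $n_1$ records and assume (8).

**Step 4: The estimator.** Take a Poisson($n/4$) number of the unused records. Too few are available with probability at most $4/n$, so we may analyze the estimator as if the supply were unlimited. Keep each record of class $c$ independently with probability $w/v_b$. Let $T_c(t)$ count the kept records of class $c$ with $t\in J$.

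For fixed $t$, the counts $T_c(t)$ are independent Poisson variables with means
$$\lambda_c(t)=\frac{nx_c(t)}{4v_b}\le\frac{M_c(t)}2,\qquad\text{where }M_c(t)=\frac{n\hat p_a(t)}{2v_b}.$$
If $|t-t'|\ge e_\Lambda$, no record is counted at both points. The count vectors at $t$ and $t'$ are then independent.

On the box $\prod_c[0,M_c(t)]$, define
$$f_t(\lambda)=g\Big(\hat S_0(t)+\sum_c\tau\,\frac{4v_b}n\lambda_c\Big).$$
This function is $(8v_b/n)$-Lipschitz in $\lambda_c$, and
$$\Big|\int_0^1f_t(\lambda(t))\,dt-\rho_g(F)\Big|\le2\|\hat S_0-S_0\|_1.\tag{9}$$

Give class $c$ the budget $L_c=\gamma\ell(1+|a|+|b|)^{-3}$. Here $\gamma>0$ is a universal constant, small enough that $12\sum_cL_c\le\ell/4$. Choose the degrees
$$d_c(t)=\max\big\{(M_c(t)L_c)^{1/2},\ (M_c(t)L_c^3)^{1/4}\big\}.$$
In each coordinate $c$, apply to $f_t$ the operator of Lemma C.3 with degree $d_c(t)$, rescaled to $[0,M_c(t)]$. Call the resulting polynomial $P_t$. Let $U_t$ be the unbiased estimator of $P_t(\lambda(t))$ from Lemma C.4. Our estimate is $\int_0^1U_t\,dt$, clipped to $[0,1]$. The integrand is a step function of $t$.

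**Step 5: Bias.** The operators are Markov kernels, so the errors from different coordinates add. By Lemma C.3,
$$|P_t-f_t|(\lambda(t))\lesssim\sum_c\frac{v_b}n\frac{\sqrt{\lambda_cM_c}}{d_c}\lesssim\sum_c\sqrt{\frac{v_bx_c}{nL_c}}\ \min\Big\{1,\Big(\frac{M_c}{L_c}\Big)^{1/4}\Big\}.$$
Integrate over $t$ using Hölder's inequality, (6), and $\int_0^1M_c\lesssim m2^{a-b}$. For $b\le0$, use the first term of the minimum. For $b>0$ we are in Case II, so $m\le6\ell$, and we use the second term.

Class $c$ then contributes $\lesssim\varepsilon(1+|a|+|b|)^{9/4}\,2^{-\chi}$, where
$$\chi=\begin{cases}\frac12\max\{-a-b,\ a\},&b\le0,\\[2pt]\frac14\max\{-3a-b,\ a+b\},&b>0.\end{cases}$$
Taking convex combinations of the two entries shows that each maximum is at least $|a|$ and at least $|b|/2$. Hence $\chi\ge(|a|+|b|)/12$. The contributions are summable, and the total bias is $\lesssim\varepsilon$.

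**Step 6: Variance.** Averaging over the other coordinates preserves the Lipschitz constant in $\lambda_c$. Lemma C.3 therefore gives $|\partial_cP_t|\lesssim v_b/n$ on the box.

We apply Lemma C.2 in one coordinate $c'$ at a time, with $y=\lambda_{c'}/M_{c'}$ and $z=\zeta_{c'}/\sqrt{M_{c'}}$. The choice of degrees ensures
$$d_{c'}\min\{|z|,|z|^{1/2}\}\le\max\big\{L_{c'}^{1/2}|\zeta_{c'}|,\ L_{c'}^{3/4}|\zeta_{c'}|^{1/2}\big\}\le L_{c'}+L_{c'}^{1/2}|\zeta_{c'}|.$$
Using $4\sqrt L|\zeta|\le8L+|\zeta|^2/2$, we obtain, for every complex vector $\zeta$,
$$\big|\partial_cP_t(\lambda+\sqrt\lambda\,\zeta)\big|^2\lesssim\Big(\frac{v_b}n\Big)^2\prod_{c'}\exp\big(12L_{c'}+|\zeta_{c'}|^2/2\big).$$
A standard complex Gaussian satisfies $\mathbb Ee^{|\zeta|^2/2}=2$. For independent coordinates of this kind, the product has mean at most $2^{8\Lambda^2}e^{\ell/4}$. This is $\lesssim\sqrt K$, because $\Lambda\le1+2\log_2\ell$.

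Lemma C.4 and (6) now give
$$\int_0^1\mathrm{Var}(U_t)\,dt\lesssim\sqrt K\sum_c\frac{v_b}n\int_0^1x_c\lesssim\sqrt K\,\Lambda^2\ell^3\varepsilon^2.$$
The variables $U_t$ and $U_{t'}$ are independent when $|t-t'|\ge e_\Lambda$, and $e_\Lambda\le2\ell^2/K$. Therefore
$$\mathrm{Var}\Big(\int_0^1U_t\,dt\Big)\le2e_\Lambda\int_0^1\mathrm{Var}(U_t)\,dt\lesssim\frac{\Lambda^2\ell^5}{\sqrt K}\,\varepsilon^2\lesssim\varepsilon^2.$$
Combining this with (7), (9) and Step 5 completes the proof of Theorem 6.1. ∎

### C.5 Proof: Fixed and Smooth Distortions

**Proof of Theorem 6.3.** Use the notation of Appendix C.3. Now $k\asymp(n/\log n)^{1/3}$, $\omega\asymp(n\log^2n)^{1/3}$ and $i_0\asymp\log n$.

(a) Since $\sum_{i\ge0}\frac1{2(i+1)^2}<1$, the function $g^\star$ is continuously differentiable and lies in $\mathcal G$.

The operator $\nabla_h^{D+1}$ multiplies the amplitude of frequency $\omega_i$ by $|\sin(\omega_ih/2)|^{D+1}$. It therefore removes all terms with $i>i_0$. For $j\ge1$, the amplitude of term $i_0-j$ is at most $2^j(j+1)^2\le8^j$ times that of term $i_0$. Its multiplier is at most $2^{-j(D+1)/2}\le32^{-j}$. Together these lower terms contribute at most one third as much as term $i_0$ does at the points $x_j$.

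Lemma C.1 thus applies, for large $n$, with
$$\eta=\frac1{3(i_0+1)^2\omega}\asymp n^{-1/3}(\log n)^{-8/3}.$$

(b) The lower bound $n^{-1/2}$ comes from the mean. For $s<3/2$, take $g(x)=x+\frac12\omega^{-s}\sin(\omega x)$. Then $\rho_g\in\mathcal R_s$, and Lemma C.1 applies with $\eta=\frac12\omega^{-s}$ for large $n$.

For the upper bounds, compute $\tilde S=1-\tilde F$ from one half of the data and $\hat S=1-\hat F_{\rm DR}$ from the other. Use the one-step estimator
$$\hat\rho=\int_0^1\big[g(\tilde S)+g'(\tilde S)(\hat S-\tilde S)\big].$$
With $Z_0$ and $Z$ formed from the second half, Taylor's theorem gives
$$|\hat\rho-\rho_g(F)|\le\int_0^1|\tilde F-F|^s+2\|Z_0\|_\infty+\Big|\int_0^1g'(\tilde S)Z\Big|.$$
Given the first half, the last integral is a centered average of i.i.d. terms bounded in absolute value by $2w_i|J_i|$. So the last two terms have mean $\lesssim n^{-1/2}$. By (4), the mean of the first is at most of order $n^{-s/3}$, $n^{-1/2}\log n$ or $n^{-1/2}$ in the three cases. ∎

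### Auxiliary Lemmas

The first lemma is a form of the Bernstein–Walsh inequality.

**Lemma C.2.** Let $p$ be a complex polynomial of degree at most $d$ with $|p|\le1$ on $[0,1]$. Then $|p(x)|\le\exp\big(2d\sqrt{\mathrm{dist}(x,[0,1])}\big)$ for all $x\in\mathbb C$. Moreover, for $y\in[0,\frac12]$ and $z\in\mathbb C$,
$$|p(y+\sqrt y\,z)|\le\exp\big(2d\min\{|z|,|z|^{1/2}\}\big).$$

**Proof.** Write $x=\sin^2\varphi$. The trigonometric polynomial $p(\sin^2\varphi)$ has degree at most $2d$ and is bounded by 1 on the real line. By the maximum principle, $|p(x)|\le e^{2d|\mathrm{Im}\,\varphi|}$. Also,
$$2(\mathrm{Im}\,\varphi)^2\le\cosh(2\,\mathrm{Im}\,\varphi)-1=|x|+|1-x|-1\le2\,\mathrm{dist}(x,[0,1]).$$
This gives the first claim, and the second with exponent $2d|z|^{1/2}$.

For $r>0$ and $u\in\mathbb C$, we have $|r+u|\le r+\mathrm{Re}\,u+|u|^2/(2r)$. Apply this with $r=y$ and with $r=1-y$, the case $y=0$ being trivial. For $x=y+\sqrt y\,z$ it gives $|x|+|1-x|-1\le|z|^2$, and hence the exponent $2d|z|$. ∎

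The next lemma is a pointwise approximation bound of Telyakovskii–Gopengauz type (see [5]). We need a positive operator with a derivative bound, so we give a construction.

**Lemma C.3.** For each real $d>0$ there is a Markov kernel $Q$ on $[0,1]$ with the following property. For every 1-Lipschitz $f$, the function $Qf$ is a polynomial of degree at most $d$, and on $[0,1]$,
$$|Qf(y)-f(y)|\le C\sqrt y/d,\qquad|(Qf)'(y)|\le C.$$

**Proof.** Let $k=\lfloor d/3\rfloor+1$ and $y=\sin^2\varphi$. The Fejér polynomial
$$\Phi(y)=\Big(\frac{\sin k\varphi}{k\sin\varphi}\Big)^2$$
has degree $k-1$, with $0\le\Phi\le1$ and $\Phi(0)=1$. Clearly $\Phi(y)\le1/(k\sqrt y)$. Markov's inequality for polynomials gives $1-\Phi(y)\le\min\{1,2k^2y\}\le2k\sqrt y$.

Let $\kappa$ be the Jackson density on $[-\pi/2,\pi/2]$, proportional to $\Phi(\sin^2\psi)^2$. It satisfies $\int\psi^2\kappa(\psi)\,d\psi\le C/k^2$ [5]. Set
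$$\mathcal Jf(y)=\int f(\sin^2(\varphi+\psi))\,\kappa(\psi)\,d\psi,\qquad Qf=\Phi\,f(0)+(1-\Phi)\,\mathcal Jf.$$
The function $\mathcal Jf$ is an even trigonometric polynomial of degree at most $2(k-1)$ in $2\varphi$, and hence a polynomial of that degree in $y$. So $Q$ is a Markov kernel, and $Qf$ has degree at most $3(k-1)\le d$.

Since $|\sin^2(\varphi+\psi)-y|\le2\sqrt y|\psi|+\psi^2$, we have $|\mathcal Jf-f|\le C(\sqrt y/k+k^{-2})$. Therefore
$$|Qf-f|\le\Phi y+C(1-\Phi)(\sqrt y/k+k^{-2})\le C\sqrt y/k.$$

For the derivative, first take $y\in I=[\frac1{4k^2},1-\frac1{4k^2}]$, where $|\sin2\varphi|\ge1/(2k)$. Differentiating under the integral gives
$$|(\mathcal Jf)'(y)|\le\frac{|\sin2\varphi|+C/k}{|\sin2\varphi|}\le C.$$
On $I$ we also have $|\mathcal Jf(y)-f(0)|\le Cy$. Furthermore, $|(y\Phi)'|=|\sin2k\varphi|/(k|\sin2\varphi|)\le1$, so $|y\Phi'|\le2$. Hence
$$(Qf)'=(1-\Phi)(\mathcal Jf)'-\Phi'\,(\mathcal Jf-f(0))$$
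is bounded by $C$ on $I$. This polynomial has degree at most $3k$, so the first claim of Lemma C.2, rescaled to $I$, extends the bound to $[0,1]$. ∎

**Lemma C.4.** Let $T_c\sim\mathrm{Poisson}(\lambda_c)$ be finitely many independent variables, and let $P$ be a real polynomial in $\lambda$. Form $U$ from $P$ by replacing each $\lambda_c^j$ with $T_c(T_c-1)\cdots(T_c-j+1)$. Then $\mathbb EU=P(\lambda)$ and
$$\mathrm{Var}(U)\le\sum_c\lambda_c\,\mathbb E\big|\partial_cP(\lambda+\sqrt\lambda\,\zeta)\big|^2.$$
Here the $\zeta_c$ are independent standard complex Gaussians, and $\sqrt\lambda\,\zeta$ is taken coordinatewise.

**Proof.** In one coordinate, $\mathbb E(1+u)^T=e^{\lambda u}$ and $\mathbb E[(1+u)^T(1+u')^T]=e^{\lambda u+\lambda u'+\lambda uu'}$. Comparing coefficients gives unbiasedness and, in multi-index notation,
$$\mathrm{Var}(U)=\sum_{\alpha\ne0}\frac{\lambda^\alpha}{\alpha!}\big(\partial^\alpha P(\lambda)\big)^2\le\sum_c\lambda_c\sum_\alpha\frac{\lambda^\alpha}{\alpha!}\big(\partial^\alpha\partial_cP(\lambda)\big)^2.$$
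By Taylor's formula and $\mathbb E[\zeta^\alpha\bar\zeta^{\alpha'}]=\alpha!\,\mathbf 1\{\alpha=\alpha'\}$, the inner sum equals $\mathbb E|\partial_cP(\lambda+\sqrt\lambda\,\zeta)|^2$. ∎
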